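# How late and how often the double Newton step fails for a stochastic matrix polynomial equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method started at zero is studied for a stochastic matrix polynomial equation of degree $n$ and size $m$ with a non-simple minimal nonnegative solution. The irreducibility conditions of Seo, Seo, and Kim are assumed to hold through entries of size at least $p$. Those authors proved that, from some unspecified index on, a doubled step lands closer to the solution than the pure step. It is shown here that their inequality can fail only up to the index $\log_2 n+O(m\log(1/p))$, and at most $\log_3 n+O(m^3\log(1/p))$ times. For small $p$, examples attain $\log_2 n$ and $\log_3 n$ up to additive constants. For small $p$ and large $m$, quadratic examples fail as late as $\frac{m-21}{4}\log_2\frac1{3p}-2$. If the coefficients have constant row sums, there is no failure after $\max\{\log_2 n,\frac m4\log_2\frac1p\}+\frac12\log_2 m+10$, so the constant $1/4$ is optimal for that class.

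**Key words.** Matrix polynomial equation, Minimal nonnegative solution, $M$-matrix, Newton's method, Double Newton step, Lower bound.

**AMS subject classifications.** 65H10, 15A24, 60J10.

## 1. Introduction

This paper concerns the matrix polynomial equation (MPE)

$$P(X)=F(X)-X=0,\qquad F(X)=\sum_{k=0}^n W_kX^k, \tag{1.1}$$

with nonnegative $m\times m$ coefficients. We allow $W_n=0$. The minimal nonnegative solution $S$ contains the first passage probabilities of an M/G/1-type Markov chain [1]. The pure and the doubled Newton steps are

$$X_0=0,\qquad X_{i+1}=X_i-(P'_{X_i})^{-1}P(X_i),\qquad Y_{i+1}=2X_{i+1}-X_i .$$

Latouche [8], and Seo and Kim [10], studied the convergence of $\{X_i\}$. Griewank [4] analyzed extrapolation near singular roots, Guo and Lancaster [5] used the doubled step for Riccati equations, and Izmailov and Uskov [6] estimated its effect for linear-quadratic equations. Seo, Seo, and Kim [11, Theorem 4.2] treated (1.1) when $S$ is non-simple, that is, when $P'_S$ is singular. They proved, in the Frobenius norm, that

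$$\|Y_{i+1}-S\|<\|X_{i+1}-S\| \tag{1.2}$$

for $i\ge i_0$, where $i_0$ is an index after which the error nearly halves and nearly lies in the kernel of $P'_S$. Their theorem does not estimate $i_0$, and in their test (1.2) holds almost from the start.

Esparza, Kiefer, and Luttenberger [2], Etessami, Wojtczak, and Yannakakis [3], and Stewart, Etessami, and Yannakakis [12] gave explicit upper bounds on the error of Newton's method for monotone systems. These do not decide (1.2), which fails when the pure step does unusually well. To our knowledge, no explicit threshold for (1.2) and no example of a late failure has been published.

We call a nonnegative matrix *$p$-irreducible* if it is irreducible after its entries smaller than $p$ are replaced by zero.

**Assumption 1.1.** We have $m,n\ge2$ and $0<p\le1/2$, and:

1) $W_k\ge0$ for all $k$, and $\sum_kW_k\mathbf 1\le\mathbf 1$.
2) $W_0$, $W_1$, and $\sum_{k\ge2}W_k$ are $p$-irreducible.
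3) $S$ is non-simple.

Every equation with $m\ge2$ that satisfies Assumption 1.1 and condition (2.6) of [11] can be brought to the form 1), 2), for some $p$, by a scalar factor and a positive diagonal similarity.

**Definition 1.2.** Step $i\ge0$ *fails* if (1.2) is false. The MPE is *balanced* if each matrix $(I-W_1)^{-1}W_k$, $k\ne1$, has constant row sums.

An MPE whose coefficients have constant row sums is balanced. This covers all the experiments in [11].

Our aim is to find how far the range of (1.2) can be extended. Under Assumption 1.1 we prove the following bounds. The examples are balanced, and all of them are available when $m\ge80$ and $p\le\min\{10^{-6},1/(56m)\}$.

| | Upper bound | Examples reach at least |
|---|---|---|
| Last failing step | $\log_2n+13m\log_2\frac1p+4$ | $\max\{\log_2n-14,\ \frac{m-21}4\log_2\frac1{3p}-2\}$ |
| Last failing step, balanced MPE | $\max\{\log_2n,\frac m4\log_2\frac1p\}+\frac12\log_2m+10$ | the same |
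| Number of failing steps | $\log_3n+O(m^3\log\frac1p)$ | $\log_3n-10$ |

For fixed $m$ and $p$ in this range, both dependences on the degree are exact up to an additive constant. For unbalanced equations we locate the best coefficient of $m\log_2(1/p)$ only between $1/4$ and $13$, and we do not claim that the term $m^3\log(1/p)$ is optimal. All results concern exact arithmetic.

We use the following known result.

**Theorem 1.3** ([11, Theorems 2.1 and 2.2]). *Under 1) and 2), $S$ exists and is positive, and $\{X_i\}$ is well defined and increases to $S$. As operators on $\mathbb R^{m\times m}$, each $-P'_{X_i}$ is a nonsingular $M$-matrix and $-P'_S$ is an $M$-matrix.*

Section 2 gives entrywise estimates for the Newton errors. Section 3 bounds the failures of a general MPE, and Section 4 gives the sharper bound for a balanced one. The lower bounds are proved in Section 5.

We write $J=\mathbf 1\mathbf 1^T$ and $E_i=S-X_i$, so that

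$$Y_{i+1}-S=E_i-2E_{i+1}.$$

The Frobenius norm is $\|\cdot\|$, and the maximum absolute row sum is $\|\cdot\|_\infty$. Inequalities, absolute values, and quotients of matrices are entrywise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Assumption 1.1 holds throughout Sections 2–4.

## 2. Entrywise analysis of Newton's method

The derivative of $F$ is

$$F'_X(H)=\sum_{k=1}^n\sum_{l=0}^{k-1}W_kX^lHX^{k-1-l}.$$

Put $T=F'_S$. We first bound its Perron vectors independently of $n$.

**Lemma 2.1.** *The solution $S$ is stochastic and $S\ge p^mJ$. There are a matrix $N$ and a functional $\psi(H)=\pi^TH\mathbf 1$ such that*

$$TN=N,\quad \psi\circ T=\psi,\quad \psi(N)=1,\quad p^{2m}J\le N\le J,\quad \pi_aN_{ab}\ge p^{3m}/m^2 .$$

*Proof.* We have $\sum_{k<m}W_1^k\ge p^{m-1}J$ and $JW_0\ge pJ$. Hence $S\ge W_0+W_1S$ gives $S\ge p^mJ$. Since $S$ is the limit of the fixed point iteration of $F$ from zero, $S\mathbf 1\le\mathbf 1$.

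Let $g^TS=\sigma g^T$ with $g>0$ and $\sigma=\rho(S)\le1$. For $z\ge0$ the matrix

$$G(z)=\sum_kW_k\sum_{l<k}S^lz^{k-1-l}\ge W_1$$

is irreducible. If $u>0$ is a right Perron vector of $G(\sigma)$, then $T(ug^T)=\rho(G(\sigma))ug^T$. As $I-T$ is a singular $M$-matrix, $\rho(G(\sigma))=1$.

Suppose that $\sigma<1$. Then $y=\mathbf 1-S\mathbf 1$ is nonnegative and nonzero, and $G(1)y=\sum_kW_k(I-S^k)\mathbf 1\le y$. Thus $\rho(G(1))\le1$. But $G(\sigma)\le G(1)$ and the two differ, so $\rho(G(\sigma))<1$, a contradiction. Hence $\sigma=1$, and the positive matrix $S$ is stochastic.

Let $\pi>0$ be a left Perron vector of $G(1)$. Then $\psi\circ T=\psi$. We have $u\ge W_1u$, $\pi^T\ge\pi^TW_1$, and $g^T\ge g^TW_0$. So the entries of each of these vectors differ by factors of at most $p^{-(m-1)}$. Take $N=ug^T$ with largest entry $1$, and scale $\pi$ so that the $m^2$ numbers $\pi_aN_{ab}$ sum to $1$. □

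Define

$$L_i=I-F'_{X_i},\qquad K_i=T-F'_{X_i},\qquad \kappa_i=\psi(K_iN),\qquad \Gamma=p^{-10m}.$$

The operators $L_i^{-1}$ and $K_i$ are nonnegative, $K_i$ is nonincreasing in $i$, and

$$L_iN=K_iN,\qquad \psi\circ L_i=\psi\circ K_i,\qquad 0<\kappa_i\le1. \tag{2.1}$$

**Lemma 2.2.** *If $R\ge0$ and $Z=L_i^{-1}R$, then*

$$\kappa_i\min(Z/N)\le\psi(R)\le\kappa_i\max(Z/N),\qquad \max(Z/N)-\min(Z/N)\le\Gamma\psi(R).$$

*Proof.* The first assertion follows from $\psi(R)=\psi(K_iZ)$.

Put $r=\max(R/N)\le m^2p^{-3m}\psi(R)$ and $\Delta=\max(Z/N)N-Z$. Then $\Delta\ge0$, and $\Delta$ has a zero entry. From $Z\le TZ+R$ we get $T\Delta\le\Delta+rN$, and so $T^k\Delta\le\Delta+krN$.

The matrix $U=\sum_{k\ge2}W_kS^{k-2}$ satisfies $UJ\ge pJ$. For $H\ge0$ we have both $TH\ge W_1H$ and $TH\ge UHS$. Therefore

$$m\Delta+m^2rN\ge\sum_{k=1}^mT^k\Delta\ge U\sum_{k<m}W_1^k\,\Delta S\ge p^{2m}J\Delta J.$$

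Reading this at a zero entry of $\Delta$ shows that every entry of $\Delta$ is at most $m^2p^{-2m}r$. Thus $\max(\Delta/N)\le m^4p^{-7m}\psi(R)$, and $m^4\le8^m\le p^{-3m}$. □

Put $\lambda_i=\max(E_i/N)$ and $\mu_i=\min(E_i/N)$. Then $\lambda_0\le p^{-2m}$. Also $\lambda_i>0$, because $P'_{X_i}$ is nonsingular and $P'_S$ is not. The first inequality below is the cone vector estimate of [2].

**Lemma 2.3.** *For all $i\ge0$,*

$$\lambda_{i+1}\le\tfrac12\lambda_i,\qquad \mu_{i+1}\ge\tfrac12(1-np^{-m}\lambda_i)\mu_i, \tag{2.2}$$

$$\kappa_i\le np^{-m}\lambda_i,\qquad \mu_{i+1}\ge(1-\Gamma\kappa_i)\lambda_{i+1}. \tag{2.3}$$

*Proof.* The Newton equation gives

$$L_iE_{i+1}=F(S)-F(X_i)-F'_{X_i}E_i=\int_0^1Q(s)\,ds,\qquad Q(s)=(F'_{X_i+sE_i}-F'_{X_i})E_i. \tag{2.4}$$

The polynomial $Q$ has nonnegative coefficients, $Q(0)=0$, and $Q(1)=K_iE_i$. So the integral lies between $\frac12Q'(0)$ and $\frac12K_iE_i$. By (2.1), $E_{i+1}\le\frac12\lambda_iN$. Lemma 2.2 with $Z=E_{i+1}$ gives the second part of (2.3).

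Let $\epsilon=p^{-m}\lambda_i$. The two remaining assertions are trivial if $n\epsilon\ge1$. Otherwise $X_i\ge(1-\epsilon)S\ge0$. This gives $K_i\le n\epsilon T$, and hence $\kappa_i\le n\epsilon$. Since $Q'(s)=F''_{X_i+sE_i}(E_i,E_i)$, it also gives

$$Q'(0)\ge(1-n\epsilon)Q'(1)\ge(1-n\epsilon)Q(1)\ge(1-n\epsilon)\mu_iK_iN.$$

Applying $L_i^{-1}$ completes the proof. □

## 3. Failures of the modified Newton method

The arguments in this section are entrywise, so the conclusions also hold after any positive diagonal similarity.

**Theorem 3.1.** *If $2^i>9np^{-13m}$, then*

$$|Y_{i+1}-S|\le 9np^{-13m}2^{-i}\,(S-X_{i+1}).$$

*In particular, every failing step satisfies $i\le\log_2n+13m\log_2(1/p)+4$.*

*Proof.* For $i\ge1$ put $\eta_i=\frac32np^{-11m}\lambda_{i-1}$, and suppose that $\eta_i<1/3$. By (2.3), $\mu_i\ge(1-\frac23\eta_i)\lambda_i$. By (2.2), $2\mu_{i+1}\ge(1-\frac13\eta_i)\mu_i$. Thus both $E_i$ and $2E_{i+1}$ lie between $(1-\eta_i)\lambda_iN$ and $\lambda_iN$. We obtain

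$$|E_i-2E_{i+1}|\le\eta_i\lambda_iN\le3\eta_iE_{i+1}\qquad\text{if }\eta_i<1/3. \tag{3.1}$$

Finally, $\lambda_{i-1}\le2^{1-i}p^{-2m}$, so $3\eta_i\le9np^{-13m}2^{-i}$. □

To count failures, we show that on average each one divides the error by $3$.

**Theorem 3.2.** *At most $\log_3n+O(m^3\log(1/p))$ steps fail.*

*Proof.* If step $i$ fails, then $\mu_{i+1}\le\lambda_i/3$. Indeed, otherwise $E_i/3<E_{i+1}\le E_i$. Then $|E_i-2E_{i+1}|\le E_{i+1}$, strictly in some entry because $E_{i+1}\ne E_i$, and (1.2) holds. By Lemma 2.3, a failing step therefore satisfies

$$3\lambda_{i+1}/\lambda_i\le\min\{\tfrac32,\,1+\tfrac32\Gamma\kappa_i\}\le\exp\big(\tfrac32\min\{1,\Gamma\kappa_i\}\big). \tag{3.2}$$

Call step $i$ *slow* if $\lambda_{i+1}>\lambda_i/3$. We claim that

$$\Sigma:=\sum_{i\text{ slow}}\min\{1,\Gamma\kappa_i\}=O(m^2\log\Gamma). \tag{3.3}$$

Let $H_i=E_i-E_{i+1}$. Let $R_i$ agree with $K_iN$ in the entries where $K_{i+1}N<\frac{12}{13}K_iN$, and be zero elsewhere. By convexity along $H_i$,

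$$
\begin{aligned}
L_{i+1}H_{i+1}&=F(X_{i+1})-F(X_i)-F'_{X_i}H_i\\
&\le\lambda_i(K_i-K_{i+1})N\le\lambda_i\big(\tfrac1{12}K_{i+1}N+R_i\big).
\end{aligned}
$$

Also $\max(H_{i+1}/N)\ge\lambda_{i+1}-\lambda_{i+2}\ge\lambda_{i+1}/2$. Hence (2.1) and Lemma 2.2 give

$$\frac{\lambda_{i+1}}{2\lambda_i}\le\frac1{12}+\Big(\Gamma+\frac1{\kappa_{i+1}}\Big)\psi(R_i).$$

At a slow step, therefore, $\psi(R_i)>\kappa_{i+1}/(24\Gamma)$.

The $m^2$ numbers $\pi_a(K_iN)_{ab}$ are at most $1$ and nonincreasing in $i$. At each slow step we can now choose one that is at least $\kappa_{i+1}/(24m^2\Gamma)$ and that shrinks in this step by the factor $12/13$ or more. If $l\ge1$ slow steps precede step $i$, some position $(a,b)$ has been chosen at least $l/m^2$ times. Its last choice shows that

$$\kappa_i\le26m^2\Gamma\,(12/13)^{l/m^2}.$$

Summing over $l$ proves (3.3).

Suppose that $j\ge2$ steps fail, the last being step $i$. At least $j-2$ of them have index at most $i-2$. Use (3.2) for those that are slow, and $\lambda_{k+1}\le\lambda_k/3$ for the others. This gives $\lambda_{i-1}\le3^{2-j}e^{3\Sigma/2}p^{-2m}$. By (3.1),

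$$\tfrac13\le\eta_i\le\tfrac32np^{-13m}\,3^{2-j}e^{3\Sigma/2}.$$

Taking logarithms gives the result. □

## 4. Analysis for a balanced MPE

In this section the MPE is balanced. Put $V_1=0$ and $V_k=(I-W_1)^{-1}W_k$ for $k\ne1$. Write $V_k\mathbf 1=v_k\mathbf 1$ and $v(\xi)=\sum_kv_k\xi^k$. Let $g$ be the stationary probability vector of $S$.

The equation $X=\tilde F(X):=\sum_kV_kX^k$ has the same Newton sequence as (1.1). We have $\rho(\tilde F'_{X_i})<1$, because $\tilde F'_{X_i}$ arises from a regular splitting of $L_i$. Moreover $v(1)=1$. The nonnegative operator $\tilde F'_S$ has the positive eigenvectors $N$ and $\mathbf 1g^T$, with eigenvalues $1$ and $v'(1)$, so $v'(1)=1$. It follows that $v_0\ge1/2$.

Matrices with constant row sums form an algebra. On it we use the ergodicity coefficient [9]

$$\tau(Z)=\max\{\|Z^Ty\|_1: y^T\mathbf 1=0,\ \|y\|_1=1\}=\tfrac12\max_{a,b}\sum_c|Z_{ac}-Z_{bc}|.$$

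It is a submultiplicative seminorm, and $\tau(Z)\le\|Z\|_\infty$. Fix any $\delta\in(0,1]$ with

$$\tau(V_k)\le(1-\delta)v_k\quad\text{for all }k, \tag{4.1}$$

and put $\varepsilon_i=2^{-i}\max\{n,\delta^{-1/2}\}$.

**Lemma 4.1.** *The value $\delta=p^{\lfloor m/2\rfloor}$ satisfies (4.1).*

*Proof.* Let $r=\lfloor m/2\rfloor$, and consider the graph of the entries of $W_1$ that are at least $p$. Each vertex reaches at least $r+1>m/2$ vertices within $r$ steps. So any two vertices $a,b$ reach a common vertex $c$ within $r$ steps. Since $V_k\ge W_1^lV_k$ for all $l$, rows $a$ and $b$ of $V_k$ both dominate $p^r$ times row $c$. □

By the Neumann series, $E_i\mathbf 1=t_i\mathbf 1$, where $\{t_i\}$ is the Newton sequence from $t_0=1$ for

$$f(t)=v(1-t)-(1-t).$$

On $[0,1]$ the derivative $f'$ is increasing and concave, with $f(0)=f'(0)=0$ and $f'(1)=1$. In particular $f(t)/t^2$ is nonincreasing. From $f'(t)=\sum_{k\ge2}kv_k(1-(1-t)^{k-1})$ we get

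$$v''(1)\,t\,(1-nt/2)\le f'(t)\le v''(1)\,t. \tag{4.2}$$

**Lemma 4.2.** *Let $\gamma=1-\tau(S)$. If $\varepsilon_i\le1/12$, then*

$$nt_i\le\varepsilon_i,\qquad t_i\le3\varepsilon_i\gamma,\qquad 0\le t_i-2t_{i+1}\le\varepsilon_it_i.$$

*Proof.* For any $i$, the function $h(s)=1-f'(st_i)/f'(t_i)$ is convex, with $h(0)=1$ and $h(1)=0$. Its integral over $[0,1]$ is $q=t_{i+1}/t_i$. Thus $q\le1/2$, which gives $t_i\le2^{-i}$ and the first assertion. When $nt_i\le1$, (4.2) gives $q\ge1-1/(2-nt_i)$, and the third assertion follows.

The trapezoidal rule with nodes $0,q,1$ gives $q\le(q+h(q))/2$, that is, $h(q)\ge q$. Hence $t_{i+1}f'(t_{i+1})\le q(1-q)\,t_if'(t_i)$ at every step, and

$$f(t_i)\le t_if'(t_i)\le4^{-i}\le\delta\varepsilon_i^2.$$

From $S=\tilde F(S)$ we get $1-\gamma\le(1-\delta)v(1-\gamma)$, so $f(\gamma)\ge\delta(1-\gamma)$. Also $f(\gamma)\ge\gamma^2f(1)\ge\gamma^2/2$. Together these give $f(\gamma)\ge\delta/8$. Therefore $t_i<\gamma$, and $(t_i/\gamma)^2\le f(t_i)/f(\gamma)\le8\varepsilon_i^2$. □

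**Lemma 4.3.** *If $\varepsilon_i\le1/48$, then $\|E_i-t_i\mathbf 1g^T\|_\infty\le216\,\varepsilon_it_i$.*

*Proof.* First take any $i$ with $\varepsilon_i\le1/12$. Write $X,E,t,\varepsilon$ for $X_i,E_i,t_i,\varepsilon_i$, and put $x=1-t$ and $\zeta=1-3\gamma/4$. Since $t\le\gamma/4$,

$$\tau(X)\le\tau(S)+t\le\zeta,\qquad x-\zeta\ge\gamma/2.$$

The identity (2.4) for $\tilde F$ reads

$$(I-\tilde F'_X)E_{i+1}=\sum_k\sum_{l<k}V_k(S^l-X^l)EX^{k-1-l}.$$

Expand the inverse in its Neumann series, and collect the powers of $X$ to the right of $E$. We obtain

$$E_{i+1}=\sum_{j\ge0}C_jEX^j,\qquad C_j\ge0,\quad C_j\mathbf 1=c_j\mathbf 1. \tag{4.3}$$

For $0\le\xi\le x$, the series $c(\xi)=\sum_jc_j\xi^j$ equals $\beta(\xi)/(1-\alpha(\xi))$, where

$$\alpha(\xi)=\sum_kv_k\sum_{l<k}x^l\xi^{k-1-l},\qquad \beta(\xi)=\sum_kv_k\sum_{l<k}(1-x^l)\xi^{k-1-l}.$$

Taking row sums in (4.3) gives $t\,c(x)=t_{i+1}$.

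We have $\beta(\zeta)\le\beta(x)$ and $1-\alpha(x)=f'(t)$. The number $\alpha(\zeta)$ is the mean of the convex function $v'$ over $[\zeta,x]$, so $1-\alpha(\zeta)\ge\frac12f'(3\gamma/4)$. Put $\omega=\min\{3\gamma/4,1/n\}$. By (4.2) and Lemma 4.2,

$$\frac{c(\zeta)}{c(x)}\le\frac{2f'(t)}{f'(\omega)}\le\frac{4t}{\omega}\le16\varepsilon.$$

In particular, (4.3) gives

$$\tau(E_{i+1})\le t\,c(\zeta)\le16\varepsilon_it_{i+1}. \tag{4.4}$$

Each row of $C_j-c_j\mathbf 1g^T$ has sum zero and $1$-norm at most $2c_j$. Hence

$$\|E_{i+1}-\mathbf 1g^TE\,c(X)\|_\infty\le2\tau(E)c(x). \tag{4.5}$$

Write $g^TE=t(g^T+y^T)$, where $y^T\mathbf 1=0$ and $\|y\|_1\le2$. Then $g^TX=xg^T-ty^T$, and so

$$g^TX^j-x^jg^T=-t\sum_{l<j}x^{j-1-l}y^TX^l.$$

This row has $1$-norm at most $2tx^j/(x-\zeta)\le12\varepsilon x^j$. The row $y^TX^j$ has $1$-norm at most $2\zeta^j$. Therefore

$$\|\mathbf 1g^TE\,c(X)-t_{i+1}\mathbf 1g^T\|_\infty\le t\big(12\varepsilon c(x)+2c(\zeta)\big)\le44\varepsilon_it_{i+1}.$$

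If also $\varepsilon_{i-1}\le1/12$, then (4.4) at the preceding index bounds (4.5) by $64\varepsilon_it_{i+1}$. The total is $108\varepsilon_it_{i+1}=216\varepsilon_{i+1}t_{i+1}$. Shifting the index proves the lemma. □

**Theorem 4.4.** *Let the MPE be balanced, and let $\delta$ satisfy (4.1). If $\varepsilon_i\le1/48$, then*

$$\|Y_{i+1}-S\|\le700\sqrt m\,\varepsilon_i\,\|X_{i+1}-S\|.$$

*Every failing step satisfies*

$$i\le\max\{\log_2n,\ \tfrac12\log_2(1/\delta)\}+\tfrac12\log_2m+10,$$

*and $\frac12\log_2(1/\delta)$ may be replaced by $\frac m4\log_2(1/p)$.*

*Proof.* By Lemmas 4.2 and 4.3,

$$\|E_i-2E_{i+1}\|_\infty\le(1+216+108)\varepsilon_it_i\le700\varepsilon_it_{i+1}.$$

Now use $\|Z\|\le\sqrt m\|Z\|_\infty$ and $\|E_{i+1}\|\ge t_{i+1}$. A failing step must have $700\sqrt m\,\varepsilon_i\ge1$, which gives the bound on $i$. The last assertion follows from Lemma 4.1. □

## 5. Examples and lower bounds

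In every example the $W_k$ have constant row sums $w_k$, with $\sum_kw_k=\sum_kkw_k=1$, and conditions 1) and 2) hold. The row sums of $S$ then equal the least nonnegative root of $x=\sum_kw_kx^k$, which is $1$ by strict convexity. If $g^TS=g^T$, then $P'_S(\mathbf 1g^T)=0$. So the examples are balanced and satisfy Assumption 1.1.

We begin with quadratic equations having the same row sums as the non-simple equation in [11, Example 5.2].

**Lemma 5.1.** *There are power series $e_i(z)$, with nonnegative coefficients, $e_i(0)=0$, and $e_i(1)=2^{-i}$, that have the following properties.*

*(a) If $n=2$ and $W_0=W_1=W_2=M/3$, with $M$ irreducible and stochastic, then $E_i=e_i(M)$.*

*(b) For $0<\sigma\le1/4$ there is an index $i\ge\frac12\log_2(1/\sigma)-2$ at which*

$$d=2^i\big(e_i(1-\sigma)-2e_{i+1}(1-\sigma)\big),\qquad b=2^ie_{i+1}(1-\sigma)$$

*satisfy $0\le b\le\frac12$, $0<d\le1$, and $d^2-b^2\ge0.036$.*

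*Proof.* The Newton increments $h_i=x_{i+1}-x_i$ for $x=\frac z3(1+x+x^2)$, with $x_0=0$, satisfy

$$h_0=\frac{z}{3-z},\qquad h_i=\frac{z\,h_{i-1}^2}{3-z(1+2x_i)}.$$

By induction they are power series with nonnegative coefficients and no constant term, and $x_i(1)=1-2^{-i}$. The matrices $h_i(M)$ solve the matrix Newton equations. So $e_i=\sum_{j\ge i}h_j$ satisfies (a).

For $z=1-\sigma$ the scalar roots are $\exp(\pm\theta)$, where $\theta>0$ and $2\cosh\theta=3/z-1$. Hence $\theta\le2\sqrt\sigma\le1$. A Newton step squares the quotient of the distances to the two roots. With $y=2^{i+1}\theta$, this gives

$$e_i(z)=\frac{2\sinh\theta}{\exp(y)-1},\qquad d=\frac{\sinh\theta}{\theta}\cdot\frac{y}{\exp(y)+1},\qquad b=\frac d{\exp(y)-1}.$$

Choose $i\ge0$ with $\ln3\le y<\ln9$. Then $2^i\ge1/(4\sqrt\sigma)$ and $b\le d/2$. The function $y/(\exp(y)+1)$ is log-concave, so its minimum on this interval is at an endpoint. Thus $d\ge(\ln9)/10$, and $d^2-b^2\ge\frac34d^2\ge0.036$. Finally, $d\le2^ie_i(1)=1$. □

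**Example 5.2** (a late failure at fixed size and degree). Let $m=8$, $\Pi=J/8$, and $M=(1-\sigma)I+\sigma\Pi$ with $0<\sigma\le1/4$. Then

$$E_i=2^{-i}\Pi+e_i(1-\sigma)(I-\Pi).$$

At the index of Lemma 5.1,

$$4^i\big(\|Y_{i+1}-S\|^2-\|X_{i+1}-S\|^2\big)=7(d^2-b^2)-\tfrac14>0.$$

The best value in (4.1) is $\delta=3\sigma/(2+\sigma)\ge\sigma$. So a step $i\ge\frac12\log_2(1/\delta)-2$ fails, and the dependence on $\delta$ in Theorem 4.4 is exact up to an additive constant.

**Example 5.3** (the constant $1/4$). Let $m\ge80$ and $p\le10^{-6}$. Put

$$r=\lfloor m/2\rfloor-10,\qquad q=3p,\qquad \sigma=q^r.$$

Then $2r+20\le m\le2.7r$. Let $\chi$ be the indicator vector of $\{1,\dots,r\}$, let $\mathbf e$ be the first unit vector, and let $\nu$ be the uniform probability vector on $\{r+1,\dots,r+20\}$. Let $C$ be the cyclic shift, $(Ch)_a=h_{a+1}$. Define the stochastic matrices

$$R=\mathbf 1\nu^T+\chi(\mathbf e-\nu)^T,\qquad M=qC+(1-q)R.$$

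The coefficients $W_0=W_1=W_2=M/3\ge pC$ are $p$-irreducible. The chain $M$ has two traps, one concentrated on a single state and one spread over twenty states. We show that a step

$$i\ge\frac{m-21}{4}\log_2\frac1{3p}-2 \tag{5.1}$$

fails.

Put $h_a=1-q^{r+1-a}$ for $a\le r$, and $h_a=q^{m+1-a}$ for $a>r$. Then $\|h-\chi\|_\infty\le q$ and $\nu^Th\le q\sigma$. Direct calculation gives

$$\big(Mh-(1-\sigma)h\big)_a=\begin{cases}\sigma(q-q^{r+1-a}),&a<r,\\ q^{m+1-r},&a=r,\\ \sigma h_a+(1-q)\nu^Th,&r<a<m,\\ (1-q)\nu^Th,&a=m.\end{cases}$$

All these numbers lie in $[0,2q\sigma]$. Summing a geometric series gives $\|M^kh-(1-\sigma)^kh\|_\infty\le2q$. Hence $\|M^k\chi-(1-\sigma)^k\chi\|_\infty\le4q$ for all $k\ge0$. Since $\|M^k-M^{k-1}R\|_\infty\le2q$ and $\sigma\le q$, we obtain

$$\|M^k-\mathbf 1\nu^T-(1-\sigma)^k\chi(\mathbf e-\nu)^T\|_\infty\le12q\qquad(k\ge1).$$

Average this over the coefficients of $2^je_j$. For every $j$,

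$$\|2^jE_j-\mathbf 1\nu^T-2^je_j(1-\sigma)\chi(\mathbf e-\nu)^T\|_\infty\le12q.$$

We have $\mathbf e^T\nu=0$ and $\nu^T\nu=1/20$. So at the index of Lemma 5.1,

$$2^i\|Y_{i+1}-S\|\ge d\sqrt r-24q\sqrt m,\qquad 2^i\|X_{i+1}-S\|\le\sqrt{rb^2+m/80}+6q\sqrt m.$$

Now $m/80\le0.034r$, $d^2-b^2\ge0.036$, and $d\le1$. Hence

$$d\sqrt r-\sqrt{rb^2+m/80}\ge10^{-3}\sqrt r>150p\sqrt r\ge30q\sqrt m.$$

Thus this step fails. Its index is at least $\frac r2\log_2(1/q)-2$, which proves (5.1).

We turn to the degree. Put $\ell=n-1$. Given $a_1,\dots,a_\ell\ge0$ with sum $A>0$, define

$$w_1=\tfrac12,\qquad w_{k+1}=\frac{a_k}{2A(k+1)},\qquad w_0=\sum_{k=1}^\ell kw_{k+1},\qquad W_k=\frac{w_k}mJ.$$

Then $\sum_kw_k=\sum_kkw_k=1$ and $w_0\ge1/4$. In both examples below $w_2\ge1/56$, so any $m\ge2$ and $p\le1/(56m)$ are allowed. We have $E_i=t_iJ/m$, where $t_0=1$ and

$$t_{i+1}=t_i-\frac1{\varphi(t_i)}\int_0^{t_i}\varphi(s)\,ds,\qquad \varphi(t)=\sum_{k=1}^\ell a_k\big(1-(1-t)^k\big). \tag{5.2}$$

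Since $t_{i+1}\le t_i/2$, the ratio of the two errors in (1.2) is $t_i/t_{i+1}-2$. So step $i$ fails exactly when $t_{i+1}\le t_i/3$.

**Example 5.4** (a large loss near step $\log_2n$). Let $B\ge16$ be an integer and let $n>B^3$. Take $a_1=1$, $a_\ell=B^3/\ell$, and all other $a_k=0$. With $s_i=\ell t_i$, formula (5.2) gives

$$\frac{s_i^2}{2(s_i+B^3)}\le s_{i+1}\le\frac{s_i^2/2+B^3}{B^3(1-\exp(-s_i))}. \tag{5.3}$$

Here we used $0\le\int_0^t(1-s)^\ell ds-t(1-t)^\ell\le1/\ell$.

Let $j\ge1$ be the first index with $s_j\le B^2$. The left inequality in (5.3) gives $s_j\ge B/4$. It also gives $s_{i+1}+B^3\ge(s_i+B^3)/2$, so that $2^j\ge\ell/(2B^3)$. The right inequality gives $s_{j+1}/s_j\le5/B$. Therefore

$$\|Y_{j+1}-S\|\ge(B/5-2)\|X_{j+1}-S\|,\qquad j\ge\log_2n-3\log_2B-2.$$

For $B=16$ this is a failure at a step $j\ge\log_2n-14$. Larger $B$ makes the doubled step worse by any prescribed factor.

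**Example 5.5** (about $\log_3n$ consecutive failures). Let $n\ge3$. Write $1-\sqrt{1-x}=\sum_{k\ge1}u_kx^k$. Then $u_k>0$, $u_1=1/2$, $\sum_ku_k=1$, and

$$\sum_{k>\ell}u_k=4^{-\ell}\binom{2\ell}{\ell}\le\ell^{-1/2}.$$

Take $a_k=u_k$ for $k<\ell$, and $a_\ell=u_\ell+6\ell^{-1/2}$. Then

$$\frac{5-6(1-t)^\ell}{\sqrt\ell}\le\varphi(t)-\sqrt t\le\frac6{\sqrt\ell}.$$

For $t>6/\ell$ it follows that $\varphi(t)\ge\sqrt t$ and

$$3\int_0^t\varphi(s)\,ds-2t\varphi(t)\ge\frac{3(t-6/\ell)}{\sqrt\ell}>0.$$

So, whenever $t_i>6/\ell$, formula (5.2) gives

$$\frac13\Big(1-\frac{18}{\sqrt{\ell t_i}}\Big)\le\frac{t_{i+1}}{t_i}<\frac13.$$

Let $j$ be the first index with $t_j<36^2/\ell$. Every step $i<j$ fails, and for these steps $18/\sqrt{\ell t_i}\le\frac12\,3^{-(j-1-i)/2}$. Using $1-x\ge\exp(-2x)$ on $[0,\frac12]$, we get

$$\frac{36^2}{\ell}>t_j\ge3^{-j}\exp\Big(-\frac1{1-3^{-1/2}}\Big)>\frac{3^{-j}}{11}.$$

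Hence $j>\log_3n-10$.

Examples 5.3–5.5 and Theorems 3.1, 3.2, and 4.4 prove the table in Section 1. In particular, we have the following.

**Theorem 5.6.** *Let $m\ge80$, $n\ge2$, and $0<p\le\min\{10^{-6},1/(56m)\}$. Among the equations satisfying Assumption 1.1:*

1. *The largest index of a failing step is $\Theta(\log n+m\log(1/p))$.*
2. *For fixed $m$ and $p$, this index differs from $\log_2n$ by an amount bounded independently of $n$. The largest number of failing steps differs from $\log_3n$ by such an amount.*
3. *For balanced equations, the largest index of a failing step is*
$$(1+o(1))\max\Big\{\log_2n,\ \frac m4\log_2\frac1p\Big\}$$
*as $m\to\infty$, uniformly in $n$ and in the admissible $p$.*

**Remark 5.7.** Inequality (1.2) does not extend to power series, even for large $i$. In (5.2), let the $a_k$ be all the coefficients of $1-(1-x)^\beta$, where $0<\beta<1/2$. Then $\varphi(t)=t^\beta$ and $t_{i+1}/t_i=\beta/(1+\beta)<1/3$, so every step fails. Apart from the weight $w_1$, these are offspring laws of the pruning-invariant Galton–Watson trees studied by Kovchegov and Zaliapin [7].
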